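# A Determinantal Convergence Bound for Inner-iteration GMRES Methods for Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morikuni and Hayami proved that BA-GMRES preconditioned by $\ell$ steps of a semi-convergent stationary iteration determines a least squares solution without breakdown. We replace their sufficient condition by a necessary and sufficient one. Under their hypothesis, we also prove a superlinear bound on the preconditioned residual, which depends on a determinant and involves no Jordan basis. For Gauss–Seidel inner iterations on a matrix $A$ of any rank with $n$ columns of unit length, the preconditioned residual is reduced by a factor $\varepsilon$ within
$$1+\left\lceil \log_{\ell+1}\frac{\sqrt{\ell}\,\bigl(1+\sqrt{(\ell-1)n}\bigr)}{\varepsilon\, h(A)}\right\rceil$$
outer iterations, where $h(A)$ is the product of the nonzero pivots of $A^{\mathsf T}A$. For each $\ell$, rank-deficient examples show that the base $\ell+1$ cannot be increased. A corresponding bound is obtained for AB-GMRES with SOR inner iterations on consistent problems. All results concern unrestarted methods in exact arithmetic.

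**Key words.** least squares problems, GMRES method, inner-outer iteration, superlinear convergence, K-condition number, rank-deficient problem

**AMS subject classifications.** 65F08, 65F10, 65F20

## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ have rank $r\ge1$, and let $\boldsymbol b\in\mathbf R^m$ be arbitrary. We study the iterative solution of
$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2. \tag{1.1}$$
A nonsingular matrix $M$ defines a stationary iteration for the normal equations $A^{\mathsf T}A\boldsymbol x=A^{\mathsf T}\boldsymbol b$, with iteration matrix $H=\mathrm I-M^{-1}A^{\mathsf T}A$. Taking $\ell\ge1$ steps from the zero vector amounts to multiplying $\boldsymbol b$ by
$$B=\sum_{i=0}^{\ell-1}H^iM^{-1}A^{\mathsf T}. \tag{1.2}$$
BA-GMRES [4] with $\ell$ inner iterations is GMRES [15] applied to $BA\boldsymbol x=B\boldsymbol b$. We write $\boldsymbol x_k$ for its iterates, and put $\boldsymbol r_k=\boldsymbol b-A\boldsymbol x_k$ and $\boldsymbol z_k=B\boldsymbol r_k$. The main result of Morikuni and Hayami is the following.

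**Theorem 1.1** ([14, Theorem 4.7]). *If $H$ is semi-convergent, i.e., $\lim_{i\to\infty}H^i$ exists, then for every $\boldsymbol b$ and $\boldsymbol x_0$, BA-GMRES with (1.2) reaches a solution of (1.1) without breakdown.*

This theorem does not say how many steps a given accuracy requires. The accompanying estimate [14, Theorem 4.10], and its extension to singular square systems in [12], contain the condition number of a Jordan basis. Liao and Hayami [8] explained the observed superlinear convergence by eigenvalue clusters. Their analysis assumes diagonalizability and uses the eigenvector expansion of the initial residual. The superlinear bounds of Moret [11] and Blechta [1] need no eigenvectors, but involve the inverse of the coefficient operator. Bounds of Chebyshev type are available for related methods with symmetric sweeps [5], [13].

The closest predecessor of our bound is due to Kaporin [6]. For a symmetric positive definite matrix with unit diagonal and determinant $1/K$, he proved that $k$ conjugate gradient (CG) steps reduce the residual norm at least by the factor $(K^{1/k}-1)^{k/2}$. Hence, about $\log_2(K/\varepsilon)$ steps suffice for the accuracy $\varepsilon$.

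We prove a bound of this kind for $BA$, which is in general nonsymmetric and singular, and we determine the effect of the number of inner iterations. Put
$$\varphi(q)=1+q+\dots+q^{\ell}.$$
For every semi-convergent $H$, Theorem 3.3 shows that
$$\|\boldsymbol z_{k+1}\|_2\le\gamma\, q^{k\ell/2}\|\boldsymbol z_0\|_2\quad\text{if } k\ge1,\ 0<q\le1,\ \varphi(q)^k\ge\Delta, \tag{1.3}$$
and consequently that
$$\|\boldsymbol z_{k+1}\|_2\le\frac{\gamma\,\Delta}{(\ell+1)^k}\|\boldsymbol z_0\|_2\quad\text{for all }k\ge0. \tag{1.4}$$
Here, $\Delta$ is the determinant of the solution of a Stein equation and is independent of $\ell$. The factor $\gamma$ depends only on the choice of a norm and on the powers $H^i$ with $i<\ell$.

For SOR applied to the normal equations (NR-SOR), both constants can be bounded directly in terms of $A$. Suppose that the columns $\boldsymbol a_1,\dots,\boldsymbol a_n$ of $A$ are nonzero. Let $\theta_j$ be the angle between $\boldsymbol a_j$ and $\operatorname{span}\{\boldsymbol a_1,\dots,\boldsymbol a_{j-1}\}$, with $\theta_1=\pi/2$, and define
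$$h(A)=\prod_{j:\ \theta_j\ne0}\sin^2\theta_j. \tag{1.5}$$
For columns of unit length, this is the product of the nonzero pivots of $A^{\mathsf T}A$ in the natural order, and it equals $\det(A^{\mathsf T}A)$ when $r=n$. For such columns and the relaxation parameter $\omega=1$, Theorem 3.5 gives
$$\Delta\le 1/h(A),\qquad \gamma\le\sqrt\ell\,\bigl(1+\sqrt{(\ell-1)n}\bigr).$$
Thus, the base 2 in Kaporin's iteration count becomes $\ell+1$.

These bounds are asymptotically sharp. For fixed $\ell$ and $q<1$, NR-SOR with $\omega=1$ attains (1.3) up to a factor $O(k)$ on suitable matrices with dependent columns (Theorem 4.1). Moreover, fix $\ell$ and $\varepsilon\in(0,1)$, and consider all matrices with at most $\Lambda^3$ unit columns and $h(A)\ge e^{-\Lambda}$. The worst-case number of outer iterations of this method is $(1+o(1))\Lambda/\log(\ell+1)$ as $\Lambda\to\infty$ (Corollary 4.3).

Section 2 proves the inequality on which the bounds rest. Section 3 characterizes the splittings for which the conclusion of Theorem 1.1 holds, and derives (1.3) and (1.4). Section 4 treats sharpness, section 5 treats AB-GMRES, and section 6 gives conclusions.

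Vectors are printed in bold, and $(\boldsymbol u,\boldsymbol v)=\boldsymbol u^{\mathsf T}\boldsymbol v$. From now on, $\|\cdot\|$ is the 2-norm and $\kappa$ is the associated condition number. For symmetric positive definite $W$, we put $\|\boldsymbol v\|_W=\|W^{1/2}\boldsymbol v\|$. The range and null space are written $\mathcal R$ and $\mathcal N$. Finally, $\mathcal P_k$ is the set of real polynomials $p$ of degree at most $k$ with $p(1)=1$.

## 2. GMRES method for powers of a contraction

Let $T\in\mathbf R^{r\times r}$ satisfy $\|T\|<1$. For the coefficient matrix $\mathrm I-T^\ell$ and the initial residual $\boldsymbol e$, the $k$th GMRES residual norm is $\min_{p\in\mathcal P_k}\|p(T^\ell)\boldsymbol e\|$. We bound it in terms of
$$\delta_k(T)=\text{the product of the }\min\{k,r\}\text{ smallest eigenvalues of }\mathrm I-T^{\mathsf T}T.$$
For a subspace $\mathcal U\subseteq\mathbf R^r$ with orthogonal projector $P_{\mathcal U}$, put $g(\mathcal U)=\det(\mathrm I-TP_{\mathcal U}T^{\mathsf T})$.

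**Lemma 2.1.** *We have $g(\mathcal U)\ge\delta_{\dim\mathcal U}(T)>0$. If $\mathcal U'\subset\mathcal U$ has codimension one in $\mathcal U$, then for every $\boldsymbol u\ne\boldsymbol 0$,*
$$\frac{g(\mathcal U)}{g(\mathcal U')}\le\frac{\|\boldsymbol u\|^2-\|P_{\mathcal U}T^{\mathsf T}\boldsymbol u\|^2}{\|\boldsymbol u\|^2-\|P_{\mathcal U'}T^{\mathsf T}\boldsymbol u\|^2},$$
*and the numerator and denominator on the right are positive.*

*Proof.* If the columns of $U$ form an orthonormal basis of $\mathcal U$, then $g(\mathcal U)=\det\bigl(U^{\mathsf T}(\mathrm I-T^{\mathsf T}T)U\bigr)$. Eigenvalue interlacing gives the first claim.

Next, write $P_{\mathcal U}=P_{\mathcal U'}+\boldsymbol v\boldsymbol v^{\mathsf T}$, $\boldsymbol f=T\boldsymbol v$, and $C=\mathrm I-TP_{\mathcal U'}T^{\mathsf T}$. Both $C$ and $C-\boldsymbol f\boldsymbol f^{\mathsf T}$ are positive definite. By the rank-one determinant formula and the Cauchy–Schwarz inequality,
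$$\frac{g(\mathcal U)}{g(\mathcal U')}=1-\boldsymbol f^{\mathsf T}C^{-1}\boldsymbol f\le1-\frac{(\boldsymbol f,\boldsymbol u)^2}{\boldsymbol u^{\mathsf T}C\boldsymbol u}=\frac{\boldsymbol u^{\mathsf T}(C-\boldsymbol f\boldsymbol f^{\mathsf T})\boldsymbol u}{\boldsymbol u^{\mathsf T}C\boldsymbol u}.\qquad\square$$

We apply the lemma to $\ell$ interleaved families of Krylov subspaces, one for each residue class modulo $\ell$.

**Theorem 2.2.** *Let $\|T\|<1$, $k\ge1$, and $0<q\le1$. If $\varphi(q)^k\delta_{k+1}(T)\ge1$, then for all $\boldsymbol e\in\mathbf R^r$,*
$$\min_{p\in\mathcal P_{k+1}}\|p(T^\ell)\boldsymbol e\|^2\le q^{k\ell}\bigl(\|\boldsymbol e\|^2-\|T^\ell\boldsymbol e\|^2\bigr).$$

*Proof.* We may take $\|\boldsymbol e\|=1$. Put $N=(k+1)\ell$ and $w=1-\|T^\ell\boldsymbol e\|^2\in(0,1]$.

If $\boldsymbol e,T^\ell\boldsymbol e,T^{2\ell}\boldsymbol e,\dots,T^N\boldsymbol e$ are linearly dependent, then the minimal polynomial of $\boldsymbol e$ with respect to $T^\ell$ has degree at most $k+1$. It does not vanish at 1, so the minimum is zero. Hence, we assume that these vectors are independent.

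For $0\le j\le N$, let
$$\mathcal U_j=\operatorname{span}\{T^i\boldsymbol e:\ 0\le i\le j,\ i\equiv j \ (\mathrm{mod}\ \ell)\}.$$
The spanning vectors are independent, because $T^{N-j}$ maps them to distinct members of the list above. Let $\boldsymbol u_j\in\mathcal U_j$ be the vector whose inner product with each of them is 1, and put $s_j=\|\boldsymbol u_j\|^2$. For $j<0$, put $\mathcal U_j=\{\boldsymbol 0\}$, $\boldsymbol u_j=\boldsymbol 0$, and $s_j=0$.

Write $\boldsymbol u_N=\tilde p(T^\ell)\boldsymbol e$ with $\deg\tilde p\le k+1$. Taking the inner product with $\boldsymbol u_N$ gives $s_N=\tilde p(1)$. Thus, $p=\tilde p/s_N$ belongs to $\mathcal P_{k+1}$ and $\|p(T^\ell)\boldsymbol e\|^2=1/s_N$. It suffices to prove
$$s_N\ge q^{-k\ell}/w. \tag{2.1}$$

*Step 1: determinant ratios.* Let $1\le j\le N$. The matrix $T$ maps the spanning vectors of $\mathcal U_{j-1}$ to spanning vectors of $\mathcal U_j$. Therefore, the orthogonal projections of $T^{\mathsf T}\boldsymbol u_j$ onto $\mathcal U_{j-1}$ and $\mathcal U_{j-\ell-1}$ are $\boldsymbol u_{j-1}$ and $\boldsymbol u_{j-\ell-1}$, respectively. Put $\lambda_i=s_i-s_{i-1}$ for all $i\le N$. Lemma 2.1 gives $\lambda_j>0$ and
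$$d_j:=\frac{g(\mathcal U_{j-1})}{g(\mathcal U_{j-\ell-1})}\le\frac{s_j-s_{j-1}}{s_j-s_{j-\ell-1}}=\frac{\lambda_j}{\lambda_j+\lambda_{j-1}+\dots+\lambda_{j-\ell}}. \tag{2.2}$$
The product of the $d_j$ telescopes. Each of $\mathcal U_{N-\ell},\dots,\mathcal U_{N-1}$ has dimension $k+1$, so
$$\prod_{j=1}^Nd_j=\prod_{j=N-\ell}^{N-1}g(\mathcal U_j)\ge\delta_{k+1}(T)^\ell\ge\varphi(q)^{-k\ell}. \tag{2.3}$$

For $1\le j\le\ell$, we have $1-d_j=\|T^j\boldsymbol e\|^2/\|T^{j-1}\boldsymbol e\|^2\ge\|T^\ell\boldsymbol e\|^2$. For these $j$, the denominator in (2.2) is $s_j\ge s_0=1$. Hence,
$$d_j\le w\quad\text{and}\quad d_j\le\lambda_j,\qquad 1\le j\le\ell. \tag{2.4}$$

*Step 2: averaging.* Define
$$\alpha_i=\frac{q^i}{\varphi(q)}\quad(0\le i\le\ell),\qquad c_i=\sum_{t=i+1}^{\ell}\alpha_t\quad(0\le i<\ell),\qquad \mu=\sum_{i=0}^\ell i\alpha_i=\sum_{i=0}^{\ell-1}c_i.$$
Then $0<c_i<1$. Also $0<\mu\le\ell/2$, since the weights $\alpha_i$ are nonincreasing. For $\ell<j\le N$, (2.2) and the weighted arithmetic-geometric mean inequality yield
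$$\frac1{d_j}\ge\sum_{i=0}^{\ell}\frac{\lambda_{j-i}}{\lambda_j}\ge\prod_{i=0}^\ell\left(\frac{\lambda_{j-i}}{\alpha_i\lambda_j}\right)^{\alpha_i}=\varphi(q)\,q^{-\mu}\prod_{i=0}^\ell\left(\frac{\lambda_{j-i}}{\lambda_j}\right)^{\alpha_i}.$$
Multiply these $k\ell$ inequalities. Since $\prod_{j=\ell+1}^N(\lambda_{j-i}/\lambda_j)=\prod_{t=0}^{i-1}(\lambda_{\ell-t}/\lambda_{N-t})$, we obtain
$$\prod_{j=\ell+1}^N\frac1{d_j}\ge\varphi(q)^{k\ell}q^{-\mu k\ell}\prod_{t=0}^{\ell-1}\left(\frac{\lambda_{\ell-t}}{\lambda_{N-t}}\right)^{c_t}.$$
By (2.3), the left-hand side is at most $\varphi(q)^{k\ell}d_1\cdots d_\ell$. Using $\lambda_{N-t}\le s_N$ and (2.4), we conclude that
$$s_N^{\mu}\ge q^{-\mu k\ell}\prod_{t=0}^{\ell-1}d_{\ell-t}^{-(1-c_t)}\ge q^{-\mu k\ell}w^{-(\ell-\mu)}\ge q^{-\mu k\ell}w^{-\mu}.$$
This is (2.1). $\square$

The right-hand side of Theorem 2.2 contains $\|\boldsymbol e\|^2-\|T^\ell\boldsymbol e\|^2$, which can be much smaller than $\|\boldsymbol e\|^2$. In section 3.2, this will let us transform $H$ to a contraction without introducing the condition number of the transformation.

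## 3. BA-GMRES preconditioned by inner iterations

Put $F=M^{-1}A^{\mathsf T}$ and $\mathcal V=\mathcal R(F)=\mathcal R(\mathrm I-H)$. This subspace has dimension $r$, is invariant under $H$, and contains $\mathcal R(B)$. Let $\mathcal K_k=\operatorname{span}\{\boldsymbol z_0,BA\boldsymbol z_0,\dots,(BA)^{k-1}\boldsymbol z_0\}$. The iterate $\boldsymbol x_k$ minimizes $\|B(\boldsymbol b-A\boldsymbol x)\|$ over $\boldsymbol x_0+\mathcal K_k$. Since $BA=\mathrm I-H^\ell$, we have
$$\|\boldsymbol z_k\|=\min_{p\in\mathcal P_k}\|p(H^\ell)\boldsymbol z_0\|. \tag{3.1}$$
As in [14], breakdown at step $k$ means $\dim BA\mathcal K_k<k$. The method stops once it finds a solution, and we then regard all later iterates as equal to that solution.

We also use the operator $T=(\mathrm I-AF)|_{\mathcal R(A)}$, which describes one inner iteration in the residual space. The map $F$ is a bijection from $\mathcal R(A)$ to $\mathcal V$. For $\boldsymbol e\in\mathcal R(A)$,
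$$HF\boldsymbol e=FT\boldsymbol e,\qquad\|\boldsymbol e\|^2-\|T\boldsymbol e\|^2=(F\boldsymbol e)^{\mathsf T}(M+M^{\mathsf T}-A^{\mathsf T}A)(F\boldsymbol e). \tag{3.2}$$
The second relation is the classical energy identity for splittings (cf. [7]). It follows by expanding $\|\boldsymbol e-AF\boldsymbol e\|^2$ and substituting $A^{\mathsf T}\boldsymbol e=MF\boldsymbol e$.

### 3.1. Convergence theory

We first determine exactly when the conclusion of Theorem 1.1 holds.

**Theorem 3.1.** *Let $M$ be nonsingular, and let the columns of $Z$ form a basis of $\mathcal N(A)$. For each $\ell\ge1$, the following statements are equivalent.*

1. *For every $\boldsymbol b$ and $\boldsymbol x_0$, BA-GMRES with (1.2) reaches a solution of (1.1) without breakdown.*
2. *The restriction of $\mathrm I-H^\ell$ to $\mathcal V$ is nonsingular.*
3. *No eigenvalue $\nu\neq1$ of $H$ satisfies $\nu^\ell=1$, and, if $r<n$, the matrix $Z^{\mathsf T}MZ$ is nonsingular.*

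*When they hold, at most $r$ steps are needed.*

*Proof.* Assume statement 2. The spaces $\mathcal K_j$ lie in $\mathcal V$, so they attain a maximal dimension $k\le r$. We have $\dim BA\mathcal K_j=j$ for $j\le k$, and $BA\mathcal K_k=\mathcal K_k$ contains $\boldsymbol z_0$. Hence, $\boldsymbol 0=\boldsymbol z_k=\sum_{i<\ell}H^iF\boldsymbol r_k$. The factor $\sum_{i<\ell}H^i$ of $\mathrm I-H^\ell$ is nonsingular on $\mathcal V$. Therefore, $A^{\mathsf T}\boldsymbol r_k=\boldsymbol 0$, which proves statement 1.

If statement 2 fails, take $\boldsymbol x_0=\boldsymbol 0$ and $\boldsymbol b$ with $F\boldsymbol b\notin(\mathrm I-H^\ell)\mathcal V$. Every $\boldsymbol x\in\mathcal K_k$ lies in $\mathcal R(B)$, so $FA\boldsymbol x=(\mathrm I-H)\boldsymbol x\in(\mathrm I-H^\ell)\mathcal V$. Thus, $F(\boldsymbol b-A\boldsymbol x)\ne\boldsymbol 0$, and no iterate is a solution.

Finally, statement 2 says that no eigenvalue of $H|_{\mathcal V}$ is an $\ell$th root of unity. The eigenvalues $\nu\ne1$ of $H$ and of $H|_{\mathcal V}$ coincide, because the corresponding eigenvectors lie in the complexification of $\mathcal R(\mathrm I-H)$. The number 1 is an eigenvalue of $H|_{\mathcal V}$ exactly when $\mathcal V\cap\mathcal N(A)\ne\{\boldsymbol 0\}$. Since $Z\boldsymbol y\in\mathcal V$ if and only if $Z^{\mathsf T}MZ\boldsymbol y=\boldsymbol 0$, statements 2 and 3 are equivalent. $\square$

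When $A$ has no zero columns, write $A^{\mathsf T}A=L+D+L^{\mathsf T}$ with $D$ diagonal and $L$ strictly lower triangular. For NR-SOR with relaxation parameter $\omega\neq0$,
$$M=\omega^{-1}D+L,\qquad M+M^{\mathsf T}-A^{\mathsf T}A=\frac{2-\omega}{\omega}D. \tag{3.3}$$

**Corollary 3.2.** *The statements of Theorem 3.1 hold for all $\ell\ge1$ if $H$ is semi-convergent, and also if $M+M^{\mathsf T}-A^{\mathsf T}A$ is positive or negative definite. In particular, if $A$ has no zero columns, they hold for NR-SOR with every real $\omega\notin\{0,2\}$.*

*Proof.* If $H$ is semi-convergent, then $H^i(\mathrm I-H)\to0$, so $H|_{\mathcal V}$ has spectral radius less than 1. In the definite case, (3.2), extended to complex vectors, shows that $T$ has no eigenvalue of modulus 1. The same is true of $H|_{\mathcal V}$, which is similar to $T$. $\square$

The value $\omega=2$ must be excluded, as the scalar example $A=1$, $\ell=2$ shows. For symmetric $M$, Morikuni [13] had already shown that divergent inner iterations can be admissible for CG and MINRES.

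### 3.2. Convergence bound

Let $H$ be semi-convergent. Fix a symmetric positive definite matrix $W\in\mathbf R^{n\times n}$, for instance $W=\mathrm I$. Choose $Q\in\mathbf R^{n\times r}$ with $\mathcal R(Q)=\mathcal V$ and $Q^{\mathsf T}WQ=\mathrm I$, and define $G\in\mathbf R^{r\times r}$ by $HQ=QG$. The spectral radius of $G$ is less than 1, so the Stein equation
$$X-G^{\mathsf T}XG=\mathrm I \tag{3.4}$$
has the solution $X=\sum_{i\ge0}(G^i)^{\mathsf T}G^i$. Let $\Delta_k$ be the product of the $\min\{k,r\}$ largest eigenvalues of $X$, and put
$$\Delta=\det X,\qquad\gamma=\kappa(W)^{1/2}\,\Bigl\|\sum_{i=0}^{\ell-1}(G^i)^{\mathsf T}G^i\Bigr\|^{1/2}.$$
These numbers do not depend on the choice of $Q$. They satisfy $1\le\Delta_k\le\Delta$ and $\gamma\ge1$, and $\gamma=1$ when $\ell=1$ and $W=\mathrm I$. Inner products defined by a Lyapunov equation were used for field-of-values bounds on GMRES by Embree [3].

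The following is our main theorem.

**Theorem 3.3.** *Let $H$ be semi-convergent. For every $\boldsymbol b\in\mathbf R^m$ and $\boldsymbol x_0\in\mathbf R^n$, BA-GMRES with (1.2) satisfies*
$$\|\boldsymbol z_{k+1}\|\le\gamma\,q^{k\ell/2}\|\boldsymbol z_0\|\quad\text{if } k\ge1,\ 0<q\le1,\ \varphi(q)^k\ge\Delta_{k+1}, \tag{3.5}$$
*and*
$$\|\boldsymbol z_{k+1}\|\le\gamma\,\Delta_{k+1}(\ell+1)^{-k}\|\boldsymbol z_0\|\quad\text{for all }k\ge0. \tag{3.6}$$
*In particular, for $0<\varepsilon<1$, the inequality $\|\boldsymbol z_k\|\le\varepsilon\|\boldsymbol z_0\|$ holds after at most $1+\lceil\log_{\ell+1}(\gamma\Delta/\varepsilon)\rceil$ outer iterations.*

*Proof.* Put $\tilde T=X^{1/2}GX^{-1/2}$. By (3.4), $\mathrm I-\tilde T^{\mathsf T}\tilde T=X^{-1}$. Hence, $\|\tilde T\|<1$ and $\delta_{k+1}(\tilde T)=1/\Delta_{k+1}$.

Write $\boldsymbol z_0=Q\boldsymbol y$ and $\boldsymbol e=X^{1/2}\boldsymbol y$. All eigenvalues of $X$ are at least 1, so every polynomial $p$ satisfies
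$$\|p(H^\ell)\boldsymbol z_0\|_W=\|p(G^\ell)\boldsymbol y\|\le\|X^{1/2}p(G^\ell)\boldsymbol y\|=\|p(\tilde T^\ell)\boldsymbol e\|.$$
Moreover,
$$\|\boldsymbol e\|^2-\|\tilde T^\ell\boldsymbol e\|^2=\sum_{i=0}^{\ell-1}\|G^i\boldsymbol y\|^2\le\frac{\gamma^2}{\kappa(W)}\|\boldsymbol z_0\|_W^2.$$
Apply Theorem 2.2 to $\tilde T$, and pass from $\|\cdot\|_W$ to $\|\cdot\|$ at the cost of a factor $\kappa(W)^{1/2}$. Then (3.1) gives (3.5).

If $\Delta_{k+1}\ge(\ell+1)^k$, then (3.6) follows from $\|\boldsymbol z_{k+1}\|\le\|\boldsymbol z_0\|$. Otherwise, $k\geq1$ and $\varphi(q)^k=\Delta_{k+1}$ for some $q\in[0,1)$. The bound (3.5) holds for this $q$, by continuity if $q=0$. The arithmetic-geometric mean inequality gives $\varphi(q)\ge(\ell+1)q^{\ell/2}$, and (3.6) follows. $\square$

The root of $\varphi(q)^k=\Delta$ satisfies $q\le\Delta^{1/k}-1$, so the bound (3.5) is superlinear. For $\ell=1$, this root gives the factor $(\Delta^{1/k}-1)^{k/2}$, which has the form of Kaporin's CG bound.

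### 3.3. Bounds for specific inner iterations

If $M$ is symmetric positive definite and $H$ is semi-convergent, take $W=M$. Then $G=\mathrm I-Q^{\mathsf T}A^{\mathsf T}AQ$ is symmetric. Hence, $\gamma\le\sqrt{\ell\kappa(M)}$ and $\Delta=\prod_i(1-\nu_i^2)^{-1}$, where $\nu_1,\dots,\nu_r$ are the eigenvalues of $H$ other than 1. This covers the Richardson-NR, Cimmino-NR, and NR-SSOR inner iterations of [14].

For nonsymmetric $M$, the energy identity makes it unnecessary to solve (3.4).

**Lemma 3.4.** *Suppose that $W=M+M^{\mathsf T}-A^{\mathsf T}A$ is positive definite. Then the operator $T$ in (3.2) satisfies $\|T\|<1$, and $H$ is semi-convergent. With this choice of $W$,*
$$\Delta_k=1/\delta_k(T),\qquad\gamma\le\sqrt{\ell\kappa(W)}\,\bigl(1+\sqrt{\ell-1}\,\|AW^{-1/2}\|\bigr).$$

*Proof.* By (3.2), $\|T\|<1$, so $H|_{\mathcal V}$ has spectral radius less than 1. Hence, $H^i=\mathrm I-\sum_{t<i}H^t(\mathrm I-H)$ converges.

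Let the columns of $U$ form an orthonormal basis of $\mathcal R(A)$, and identify $T$ with its matrix in this basis. Write $FU=QC$, where $C$ is nonsingular. Then (3.2) reads $GC=CT$ and $C^{\mathsf T}C=\mathrm I-T^{\mathsf T}T$. Therefore,
$$C^{\mathsf T}XC=\sum_{i\ge0}(T^i)^{\mathsf T}(\mathrm I-T^{\mathsf T}T)T^i=\mathrm I.$$
Thus, $X^{-1}=CC^{\mathsf T}$ has the same eigenvalues as $\mathrm I-T^{\mathsf T}T$, which gives $\Delta_k=1/\delta_k(T)$.

For $\boldsymbol z\in\mathcal V$, we have $\boldsymbol z-H^i\boldsymbol z=\sum_{t<i}FT^tA\boldsymbol z$. By (3.2), $\sum_{t<i}\|FT^tA\boldsymbol z\|_W^2\le\|A\boldsymbol z\|^2$. The Cauchy–Schwarz inequality gives $\|\boldsymbol z-H^i\boldsymbol z\|_W\le\sqrt i\,\|A\boldsymbol z\|$. Hence, $\|G^i\|\le1+\sqrt i\,\|AW^{-1/2}\|$, which yields the bound on $\gamma$. $\square$

**Theorem 3.5.** *Let $A$ have no zero columns, and let $0<\omega<2$. For BA-GMRES with $\ell$ NR-SOR inner iterations, Theorem 3.3 holds with*
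$$\Delta\le\frac1{[\omega(2-\omega)]^r\,h(A)},\qquad\gamma\le\sqrt{\ell\kappa(D)}\left(1+\sqrt{\frac{(\ell-1)n\omega}{2-\omega}}\right).$$
*The first inequality is an equality if $r=n$.*

*Proof.* Apply Lemma 3.4 with $W=\omega^{-1}(2-\omega)D$, as in (3.3). The bound on $\gamma$ follows from $\|AD^{-1/2}\|^2\le n$.

Put $\hat{\boldsymbol a}_j=\boldsymbol a_j/\|\boldsymbol a_j\|$, and define recursively
$$\boldsymbol g_j=\hat{\boldsymbol a}_j-\omega\sum_{i<j}(\hat{\boldsymbol a}_j,\hat{\boldsymbol a}_i)\boldsymbol g_i,\qquad j=1,\dots,n.$$
Forward substitution shows that the $j$th component of $F\boldsymbol e$ is $\omega(\boldsymbol g_j,\boldsymbol e)/\|\boldsymbol a_j\|$. By (3.2),
$$\mathrm I-T^{\mathsf T}T=\omega(2-\omega)\sum_{j=1}^n\boldsymbol g_j\boldsymbol g_j^{\mathsf T}\quad\text{on }\mathcal R(A).$$
The set $J=\{j:\theta_j\ne0\}$ has $r$ elements. Dropping the terms with $j\notin J$ does not increase the determinant. Hence, $1/\Delta$ is at least $[\omega(2-\omega)]^r$ times the Gram determinant of $\{\boldsymbol g_j\}_{j\in J}$, with equality if $r=n$.

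Now $\boldsymbol g_j-\hat{\boldsymbol a}_j\in\operatorname{span}\{\boldsymbol a_1,\dots,\boldsymbol a_{j-1}\}$. By induction, this subspace equals $\operatorname{span}\{\boldsymbol g_i:i\in J,\ i<j\}$, and the distance from $\boldsymbol g_j$ to it is $\sin\theta_j$. The Gram determinant is therefore $h(A)$. $\square$

Meany [9] and Smith, Solmon, and Wagner [16] used products of the type (1.5) to bound the norm of a product of projections. For $\omega=1$, their estimates take the form $1-\|T\|^2\ge h(A)$. The proof above gives $\det(\mathrm I-T^{\mathsf T}T)\ge h(A)$, which controls all the singular values together.

## 4. Sharpness of the convergence bound

In this section, the inner iteration is NR-SOR with $\omega=1$, and all columns have unit length. Thus, $W=\mathrm I$, and $T$ is the restriction of $(\mathrm I-\boldsymbol a_n\boldsymbol a_n^{\mathsf T})\cdots(\mathrm I-\boldsymbol a_1\boldsymbol a_1^{\mathsf T})$ to $\mathcal R(A)$. Fix $\ell\ge1$ and $0<q<1$, and put
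$$\tau=q^{\ell/2},\qquad\beta=\tau/\varphi(q).$$
All constants, including those in $O(\cdot)$, depend only on $\ell$ and $q$.

**Theorem 4.1.** *There is a constant $c>0$ such that, for every sufficiently large even $d$, the following problems exist, with unit columns, $\boldsymbol x_0=\boldsymbol 0$, and $\boldsymbol z_0\ne\boldsymbol 0$.*

1. *A problem with $n=2d(d+1)$, $\ h(A)\ge c\,\varphi(q)^{-d}$, and $\|\boldsymbol z_{d-1}\|\ge c\,q^{d\ell/2}\|\boldsymbol z_0\|$.*
2. *A problem with $n=2d(d+1)+2$, $\ h(A)\ge c\,d^{-2}\beta^d$, and $\|\boldsymbol z_{d-1}\|\ge(1-O(1/d))\|\boldsymbol z_0\|$.*

For the first problem, Theorem 3.5 allows us to use (3.5) with $k=d-2$ and a parameter $q+O(1/d)$. This gives $\|\boldsymbol z_{d-1}\|\le O(\gamma)\,q^{d\ell/2}\|\boldsymbol z_0\|$, where $\gamma=O(d)$. Thus, (3.5) is attained up to a factor $O(k)$, and up to a constant factor when $\ell=1$.

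The eigenvalues of the examples are supplied by the next lemma, which is proved in Appendix A.

**Lemma 4.2.** *There are constants $c_1,C_1>0$ with the following property. For every even $d\ge2$, there exist $\nu_1,\dots,\nu_{d/2}\in\mathbf C$ such that*
$$0<|\nu_j|\le1-c_1,\qquad\prod_{j=1}^{d/2}(1-|\nu_j|^2)^2\ge\varphi(q)^{-d},$$
*and every real polynomial $p$ of degree less than $d$ satisfies*
$$|p(1)|\le C_1\tau^{-d}\langle p\rangle,\qquad\text{where }\ \langle p\rangle=\Bigl(\frac2d\sum_{j=1}^{d/2}|p(\nu_j^\ell)|^2\Bigr)^{1/2}. \tag{4.1}$$

To realize these eigenvalues, we use the classical observation, going back to von Neumann [17], that many projections onto nearby lines can turn a vector with little loss of length.

*Proof of Theorem 4.1. Step 1: one block.* Let $\nu=|\nu|e^{\mathrm i\vartheta}$ be one of the $\nu_j$, and identify $\mathbf C^2$ with $\mathbf R^4$. For a unit vector $\boldsymbol v\in\mathbf C^2$, choose a unit vector $\boldsymbol v^\perp$ orthogonal to it in the Hermitian inner product. The two real columns $\boldsymbol v^\perp$ and $\mathrm i\boldsymbol v^\perp$ are orthonormal. Together, they contribute the projector $\boldsymbol v\boldsymbol v^*$ to the product $T$.

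Given $\chi\in[0,\pi/2]$, form such pairs of columns for the following $2d+2$ vectors $\boldsymbol v$, in this order:

- the vector $\boldsymbol e_1=(1,0)^{\mathsf T}$;
- the vectors $(\cos\chi_s,\sin\chi_s)^{\mathsf T}$ with $\chi_s=\chi+s(\pi/2-\chi)/d$, for $s=0,\dots,d$;
- the vectors $\bigl(e^{\mathrm i\vartheta}\sin\frac{s\pi}{2d},\ \cos\frac{s\pi}{2d}\bigr)^{\mathsf T}$, for $s=1,\dots,d$.

The last vector is $e^{\mathrm i\vartheta}\boldsymbol e_1$. Multiplying the inner products of consecutive vectors, we find that the product of the projectors is
$$e^{\mathrm i\vartheta}f(\chi)\cos\chi\ \boldsymbol e_1\boldsymbol e_1^*,\qquad f(\chi)=\cos^d\frac{\pi/2-\chi}{d}\,\cos^d\frac{\pi}{2d}\ \ge1-\frac{\pi^2}{4d}.$$
For large $d$, we have $f(0)>1-c_1\ge|\nu|$. Hence, some $\chi\in(0,\pi/2)$ satisfies $f(\chi)\cos\chi=|\nu|$. Let $A_\nu\in\mathbf R^{4\times(4d+4)}$ be the resulting matrix.

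The first four columns of $A_\nu$ span $\mathbf R^4$, and the sines of their angles in (1.5) are $1,1,\sin\chi,\sin\chi$. Since $|\nu|\le1-c_1$,
$$h(A_\nu)=(1-\cos^2\chi)^2\ge(1-O(1/d))(1-|\nu|^2)^2. \tag{4.2}$$
For this block, $T=\nu\boldsymbol e_1\boldsymbol e_1^*$ and $B=F\sum_{i<\ell}T^i$. Hence, (3.2) gives
$$\|B(\xi\boldsymbol e_1)\|^2=|\xi|^2\,|1+\nu+\dots+\nu^{\ell-1}|^2\,(1-|\nu|^2),\qquad\xi\in\mathbf C, \tag{4.3}$$
which is a positive multiple of $|\xi|^2$.

*Step 2: the first problem.* Let $A=A_{\nu_1}\oplus\dots\oplus A_{\nu_{d/2}}$, which has $2d(d+1)$ columns. The quantity $h$ is multiplicative over blocks. By (4.2) and Lemma 4.2, $h(A)\ge c\,\varphi(q)^{-d}$.

In each block, take the right-hand side to be a multiple of $\boldsymbol e_1$ for which (4.3) equals $2/d$. Then $\|\boldsymbol z_0\|=1$. We have $\boldsymbol z_{d-1}=Bp(T^\ell)\boldsymbol b$ for some $p\in\mathcal P_{d-1}$. By (4.3) and (4.1),
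$$\|\boldsymbol z_{d-1}\|=\langle p\rangle\ge\tau^d/C_1.$$

*Step 3: the second problem.* Put $\nu_0=1-\tau^d/d^2$ and $\mu_0=\nu_0^\ell$. Append a $2\times2$ diagonal block whose unit columns have inner product $\sqrt{\nu_0}$. This multiplies $h(A)$ by $1-\nu_0$, so that $h(A)\ge c\,d^{-2}\beta^d$.

The operator $T$ of the new block has the eigenvalue $\nu_0$. As the right-hand side in this block, take a corresponding eigenvector whose image under $B$ has norm 1. Divide the previous right-hand side by $d$. Then, for some $p\in\mathcal P_{d-1}$,
$$\|\boldsymbol z_{d-1}\|^2=p(\mu_0)^2+d^{-2}\langle p\rangle^2\le\|\boldsymbol z_0\|^2=1+d^{-2}.$$
In particular, $|p(\mu_0)|\le2$ and $\langle p\rangle\le2d$.

Put $\tilde p(y)=(p(y)-p(\mu_0))/(y-\mu_0)$. For large $d$ and $j\geq1$, we have $|\nu_j^\ell-\mu_0|\ge c_1/2$, so $\langle\tilde p\rangle=O(d)$. Applying (4.1) to $\tilde p$ gives
$$|1-p(\mu_0)|=(1-\mu_0)\,|\tilde p(1)|\le\frac{\ell\tau^d}{d^2}\,C_1\tau^{-d}\,O(d)=O(1/d).$$
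Since $\|\boldsymbol z_{d-1}\|\ge|p(\mu_0)|$, the claim follows. $\square$

Appending zero rows makes these problems overdetermined and rank-deficient without changing the iterates. We can now determine the worst-case iteration count to leading order.

**Corollary 4.3.** *Fix $\ell\ge1$ and $0<\varepsilon<1$. Consider BA-GMRES with $\ell$ NR-SOR inner iterations and $\omega=1$. Let $K(\Lambda)$ be the largest number of outer iterations needed to obtain $\|\boldsymbol z_k\|\le\varepsilon\|\boldsymbol z_0\|$, over all $\boldsymbol b$, all $\boldsymbol x_0$, and all $A$ with unit columns, $n\le\Lambda^3$, and $h(A)\ge e^{-\Lambda}$. Then*
$$\lim_{\Lambda\to\infty}\frac{K(\Lambda)}{\Lambda}=\frac1{\log(\ell+1)}.$$
*For $\ell=1$, the restriction on $n$ can be omitted.*

*Proof.* The upper bound follows from Theorems 3.3 and 3.5, since $\log\gamma=O(\log\Lambda)$, and $\gamma=1$ for $\ell=1$.

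For the lower bound, fix $q\in(0,1)$, and take the largest even $d$ with $c\,d^{-2}\beta^d\ge e^{-\Lambda}$. Then $d/\Lambda\to1/\log(1/\beta)$. For large $\Lambda$, the second problem of Theorem 4.1 has $n\le\Lambda^3$ and needs at least $d$ iterations. Finally, $\beta\to1/(\ell+1)$ as $q\to1$. $\square$

## 5. AB-GMRES preconditioned by inner iterations

Now let $\boldsymbol b\in\mathcal R(A)$. For a nonsingular $\hat M\in\mathbf R^{m\times m}$, the preconditioner of [14, section 5] is
$$\hat B=A^{\mathsf T}\sum_{i=0}^{\ell-1}(\mathrm I-\hat M^{-1}AA^{\mathsf T})^i\hat M^{-1}.$$
AB-GMRES applies GMRES to $A\hat B\boldsymbol u=\boldsymbol r_0$, starting from zero, and sets $\boldsymbol x_k=\boldsymbol x_0+\hat B\boldsymbol u_k$. Put
$$\hat W=\hat M+\hat M^{\mathsf T}-AA^{\mathsf T},\qquad\hat T=(\mathrm I-A^{\mathsf T}\hat M^{-1}A)|_{\mathcal R(A^{\mathsf T})}.$$

**Theorem 5.1.** *Let $\hat W$ be positive definite, and put $\eta=\|\hat W^{-1/2}A\|$. For every $\boldsymbol b\in\mathcal R(A)$ and $\boldsymbol x_0\in\mathbf R^n$, the bounds (3.5) and (3.6) hold for AB-GMRES, with $\boldsymbol z_k$ replaced by $\boldsymbol r_k$, $\Delta_k$ by $1/\delta_k(\hat T)$, and $\gamma$ by*
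$$\hat\gamma=2\sqrt{\ell\kappa(\hat W)}\,(1+\eta)\bigl(1+(\ell-1)\eta\bigr).$$
*In particular, suppose that $A$ has no zero rows and that the inner iteration is SOR for $AA^{\mathsf T}$ (NE-SOR) with $0<\omega<2$. Then*
$$\hat W=\frac{2-\omega}{\omega}\operatorname{diag}(AA^{\mathsf T}),\qquad\eta^2\le\frac{m\omega}{2-\omega},\qquad\delta_k(\hat T)\ge[\omega(2-\omega)]^r\,h(A^{\mathsf T}).$$

*Proof.* Lemma 3.4 applied to $A^{\mathsf T}$ gives $\|\hat T\|<1$. On $\mathcal R(A^{\mathsf T})$, we have $\hat BA=\mathrm I-\hat T^\ell$. Hence, $A\hat B$ is nonsingular on $\mathcal R(A)$, and there is no breakdown before a solution is found.

Write $\boldsymbol r_0=A\boldsymbol e$ with $\boldsymbol e\in\mathcal R(A^{\mathsf T})$. Then $\|\boldsymbol r_{k+1}\|=\min_{p\in\mathcal P_{k+1}}\|Ap(\hat T^\ell)\boldsymbol e\|$. Under the conditions of (3.5), Theorem 2.2 and the identity (3.2) for $A^{\mathsf T}$ give
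$$\|\boldsymbol r_{k+1}\|^2\le\|A\|^2q^{k\ell}\sum_{i=0}^{\ell-1}\|\hat M^{-1}A\hat T^i\boldsymbol e\|_{\hat W}^2. \tag{5.1}$$
For any $\boldsymbol s\in\mathbf R^m$ and $\boldsymbol y=\hat M^{-1}\boldsymbol s$,
$$\|\boldsymbol y\|_{\hat W}^2+\|A^{\mathsf T}\boldsymbol y\|^2=2(\boldsymbol y,\boldsymbol s)\le2\|\boldsymbol y\|_{\hat W}\|\boldsymbol s\|_{\hat W^{-1}}.$$
Hence, $\|\boldsymbol y\|_{\hat W}\le2\|\boldsymbol s\|_{\hat W^{-1}}$ and $\|A^{\mathsf T}\boldsymbol y\|\le\|\boldsymbol s\|_{\hat W^{-1}}$. The second inequality implies
$$\|\hat T^i\boldsymbol e-\boldsymbol e\|\le i\,\|(\mathrm I-\hat T)\boldsymbol e\|\le i\,\|\boldsymbol r_0\|_{\hat W^{-1}}.$$
The first then gives $\|\hat M^{-1}A\hat T^i\boldsymbol e\|_{\hat W}\le2(1+i\eta)\|\boldsymbol r_0\|_{\hat W^{-1}}$. Inserting this and $\|A\|\le\eta\|\hat W\|^{1/2}$ into (5.1) proves the analogue of (3.5). Since $\hat\gamma\ge1$, the analogue of (3.6) follows as before.

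The statements on NE-SOR follow from (3.3) and the proof of Theorem 3.5, applied to $A^{\mathsf T}$. $\square$

If $\boldsymbol x_0\in\mathcal R(A^{\mathsf T})$, all iterates lie in $\mathcal R(A^{\mathsf T})$, so the solution obtained has minimum norm.

## 6. Conclusions

We characterized the splittings for which inner-iteration BA-GMRES solves (1.1) without breakdown for all right-hand sides and initial iterates. For semi-convergent splittings, we supplemented finite termination with a superlinear bound that requires neither diagonalizability nor full rank. For NR-SOR with $0<\omega<2$ and no zero columns, the constants are bounded explicitly through the lengths of the columns and the angles $\theta_j$. With unit columns and $\omega=1$, the leading term of the iteration count is $\log_{\ell+1}(1/h(A))$, and this term is optimal in the sense of Corollary 4.3.

The bounds are worst-case estimates, so a spectral bound may be smaller for a particular matrix. They count outer iterations, each of which contains $\ell$ sweeps. We have not shown that the factor $\gamma$ is optimal. Our extremal matrices have dependent columns, and we have not determined whether the base $\ell+1$ can be increased for matrices of full column rank.

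## Appendix A. Proof of Lemma 4.2

We use Fejér-type interpolation nodes (cf. [10]), that is, images of equally spaced points of the unit circle under a conformal map. Write $\varphi=\varphi(q)$, and define
$$\alpha=\sqrt q\,(1-\beta\tau),\qquad P(\zeta)=\zeta\left(\frac{1-\beta\zeta}{\alpha}\right)^{\ell}.$$
Then $P(\tau)=1$. From $\varphi-1=q(\varphi-\tau^2)$, we obtain $\alpha^2=(1-1/\varphi)(1-\tau^2/\varphi)$. Expanding both sides then shows that
$$|1-\beta\zeta|^2-\alpha^2=|1-\tau\zeta|^2/\varphi,\qquad|\zeta|=1. \tag{A.1}$$

Since $q<1$, the arithmetic-geometric mean inequality gives $R:=1/((\ell+1)\beta)>1$. For $|\zeta|<R$,
$$\operatorname{Re}\frac{\zeta P'(\zeta)}{P(\zeta)}\ge1-\frac{\ell\beta|\zeta|}{1-\beta|\zeta|}>0.$$
An analytic function $P$ on a disk centered at 0 is injective if $P(0)=0$, $P'(0)\ne0$, and $\operatorname{Re}(\zeta P'/P)>0$ there [2, Theorem 2.10]. Hence, $P$ is injective on $|\zeta|<R$.

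Let $\zeta_1,\dots,\zeta_d$ be the roots of $\zeta^d=-1$, with the first $d/2$ in the upper half plane. The others are their conjugates, and
$$\prod_{j=1}^d(1-x\zeta_j)=1+x^d,\qquad x\in\mathbf C. \tag{A.2}$$
The points $\mu_j=1/P(\zeta_j)$ are distinct and come in conjugate pairs. For $j\le d/2$, let $\nu_j$ be any $\ell$th root of $\mu_j$. By (A.1),
$$1-|\nu_j|^2=\frac{|1-\tau\zeta_j|^2}{\varphi\,|1-\beta\zeta_j|^2}.$$
This is bounded below by a positive constant, so $0<|\nu_j|\le1-c_1$. By (A.2) and $\beta<\tau$,
$$\prod_{j=1}^{d/2}(1-|\nu_j|^2)^2=\varphi^{-d}\left(\frac{1+\tau^d}{1+\beta^d}\right)^2\ge\varphi^{-d}.$$

It remains to prove (4.1). Let $0<|\xi|\le1$. By injectivity, the only zero of $P(\xi)-P(\zeta)$ in $|\zeta|<R$ is the simple zero $\zeta=\xi$. Hence,
$$P(\xi)-P(\zeta)=P(\xi)\,(1-\zeta/\xi)\prod_{t=1}^\ell(1-y_t\zeta),$$
where the numbers $y_t$ depend on $\xi$ and satisfy $|y_t|\le1/R$. Put $\Omega(y)=\prod_{j=1}^d(1-y/\mu_j)$. By (A.2),
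$$\Omega\bigl(1/P(\xi)\bigr)=(1+\xi^{-d})\prod_{t=1}^\ell(1+y_t^d). \tag{A.3}$$
The modulus of the product over $t$ lies between $(1-1/R)^\ell$ and $2^\ell$.

Taking $\xi=\tau$ in (A.3) gives $|\Omega(1)|\le2^{\ell+1}\tau^{-d}$. Dividing (A.3) by $\xi-\zeta_j$ and letting $\xi\to\zeta_j$ gives
$$|\Omega'(\mu_j)|\,\frac{|P'(\zeta_j)|}{|P(\zeta_j)|^2}\ge d\,(1-1/R)^\ell.$$
Since $P'/P^2$ is bounded on the unit circle, $|\Omega'(\mu_j)|\ge c_2d$ for a constant $c_2>0$. Also, $|1-\mu_j|\ge c_1$. For $\deg p<d$, Lagrange interpolation now yields
$$|p(1)|=\Bigl|\sum_{j=1}^d\frac{p(\mu_j)\,\Omega(1)}{(1-\mu_j)\,\Omega'(\mu_j)}\Bigr|\le\frac{2^{\ell+1}\tau^{-d}}{c_1c_2}\cdot\frac1d\sum_{j=1}^d|p(\mu_j)|.$$
For real $p$, conjugate nodes give equal moduli, so the last mean is at most $\langle p\rangle$. This proves (4.1). $\square$
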